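\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{S}}
\newcommand{\regret}{\mathcal{R}_T}
\newcommand{\est}{\widehat{\ell}}
\newcommand{\iid}{\tilde{\ell}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Otilde}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Best-of-All-Worlds Bounds for\\
Online Learning with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the best-of-all-worlds theorem of \citet{EK21} for online learning
with a feedback graph covered by $K$ cliques. It states that
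Follow-the-Regularized-Leader with the Tsallis-Shannon entropy has regret
$\Otilde(\min\{\sqrt{KT},\,Z+\sqrt{CZ}\})$, where $C$ is the amount of
adversarial corruption and $Z$ is the sum of the inverse gaps of the cliques.
We give a short, self-contained proof for the same algorithm and parameters,
with the same logarithmic factors and a smaller constant. The key observation
is that the Bregman divergence of the regularizer has a three-term closed form,
which dominates a weighted squared Hellinger distance. The stability term is
then bounded by completing a square, and no Hessians, local norms or comparisons
between iterates are needed.
\end{abstract}

\section{Introduction}

In online learning with feedback graphs \citep{MS11}, a learner plays one of $N$
arms in each of $T$ rounds and sees the losses of that arm and of its neighbors
in a known graph. The complete graph gives prediction with expert advice, and
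the graph with no edges gives the multi-armed bandit. At both ends, a single
algorithm can handle adversarial losses, stochastic losses, and stochastic
losses with an unknown amount of corruption \citep{Amir20,ZS21}. Such a guarantee
is called \emph{best-of-all-worlds}.

\citet{EK21} obtained the first guarantee of this kind that exploits a general
undirected graph. They run Follow-the-Regularized-Leader (FTRL) with a
regularizer that multiplies a Tsallis entropy across cliques by a Shannon entropy
inside each clique. Because of this product structure, their analysis is much
longer than that of the bandit case, which now fits in a brief note \citep{LO25}.
Our aim is to show that the graph case requires just one more short lemma.

\subsection{Our contributions}

Let $V_1,\dots,V_K$ be a minimum clique cover of the graph, let $\Delta_k$ be the
smallest gap of a suboptimal arm in $V_k$, and let
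$Z=\sum_{k:\Delta_k>0}1/\Delta_k$. We give a new proof of the following result.

\begin{theorem*}[\citealp{EK21}; informal]
In the stochastic setting with corruption level $C$, Algorithm~\ref{alg} has
pseudo-regret $\Otilde(\min\{\sqrt{KT},\,Z+\sqrt{CZ}\})$.
\end{theorem*}

We leave the algorithm untouched and recover the explicit form of the bound
(Theorem~\ref{thm:main}), with leading constant $27$ in place of $184$. Three
parts of the original argument are no longer needed:\footnote{Numbering refers
to the arXiv version of \citet{EK21}.}
\begin{itemize}
\item the Hessian formula for Tsallis-perspectives and the matrix inequalities
built on it (their Lemmas~1, 2 and~6);
\item the log-barrier argument showing that one update multiplies the probability
of a clique by at most a constant (their Lemma~7);
\item the look-ahead iterates $p_t^+$ in the regret bound, which call for a
separate comparison with $p_t$ (their Lemma~8) and a second self-bounding step.
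\end{itemize}
One inequality, Lemma~\ref{lem:key}, replaces all three, and its proof uses only
first derivatives. The new argument also shows that the log-barrier and the
truncation of the simplex can be deleted from the algorithm. The dependence on
the horizon then improves to $\sqrt T$ and $\log T$ (Appendix~\ref{app}).

\subsection{Overview of main ideas and techniques}

The stability of FTRL is governed by the Bregman divergence $D(p',p)$ of the
regularizer. \citet{EK21} estimate it by Taylor's theorem, which produces a
Hessian at an unknown point between $p$ and $p'$. Most of their work goes into
bounding this Hessian and relating the unknown point to the distribution that
was played.

We compute $D$ exactly instead. The two extreme graphs suggest what to look for.
For the Tsallis regularizer $-\sum_i\sqrt{p_i}$, the divergence equals
$\sum_i(\sqrt{p'_i}-\sqrt{p_i})^2/(2\sqrt{p_i})$. For the Shannon regularizer it
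is the relative entropy, which is at least $\sum_i(\sqrt{p'_i}-\sqrt{p_i})^2$.
These well-known facts have a common extension: the Tsallis-Shannon entropy
satisfies
\[
 D(p',p)\;\ge\;\frac13\sum_{k=1}^K\frac{1}{\sqrt{p(V_k)}}
 \sum_{i\in V_k}\Big(\sqrt{p'_i}-\sqrt{p_i}\Big)^2 .
\]
The reason is that each clique contributes to $D$ a Tsallis term, a relative
entropy term, and a cross term that the first two absorb.

The weights on the right depend on $p$ alone, and $p'$ need not be close to $p$.
Moreover, a linear loss is a quadratic function of the variables $\sqrt{p'_i}$.
Bounding the stability term thus amounts to maximizing $N$ quadratics in one
variable each.

\subsection{Additional related work}

Later algorithms replace the clique covering number by the independence number.
The bounds of \citet{ITH22,ITH24} and \citet{DWZ23a} allow corruptions, but scale
with the independence number divided by the \emph{smallest} gap, so they do not
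imply the theorem above. For example, on $K$ disjoint cliques with one gap $1/K$
and all other gaps constant, this ratio is $K^2$ while $Z=\mathcal O(K)$.
\citet{RHCS22} retain the individual gaps, and treat the stochastic and
adversarial regimes but not the corrupted one. \citet{CHZ23} combine the two
entropies in a two-stage algorithm for adversarial losses. We know of no earlier
proof of the full theorem other than the original.

What we contribute is Lemma~\ref{lem:key} and its use in the stability bound. The
other ingredients are borrowed, and we prove them for completeness. The
algorithm, the shift of the loss estimates by $\ell_{t,i^\star}$, and the penalty
estimate come from \citet{EK21}. The Bregman form of the FTRL bound is standard;
see \citet[Exercise~28.12]{LS20} and \citet[Lemma~18]{DWZ23b}. The self-bounding
technique is due to \citet{GSE14}, \citet{WL18} and \citet{ZS21}. Closest in
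purpose to this paper is the simplified analysis of Tsallis-INF by \citet{LO25},
which treats bandits and uses local norms. As they do, we keep the comparator
distinct from the arm that is excluded from the bound.

\section{Preliminaries}

There are $N\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner uses its past
observations to select a distribution $p_t$ on $[N]$, and the environment selects
$\ell_t\in[0,1]^N$. The learner then draws $I_t\sim p_t$ with fresh randomness and
pays $\ell_{t,I_t}$. We write $\E_t$ for expectation given $\ell_t$ and all
earlier rounds.

\paragraph{Feedback model:}
The learner is given a partition $V_1,\dots,V_K$ of $[N]$ into cliques of an
undirected graph $G$ with all self-loops. For a smallest such partition, $K$ is
the clique covering number $\theta(G)$. Let $V(i)$ be the clique containing $i$.
Playing $I_t$ reveals the losses of its neighbors, and hence those of all arms in
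$V(I_t)$.

\paragraph{Assumption on losses:}
We use the corruption model of \citet{LMP18}. In each round a vector
$\iid_t\in[0,1]^N$ is drawn from a fixed distribution with mean $\mu$,
independently of earlier rounds.\footnote{The proof of \citet{EK21} relies on this
independence in the same place as ours, namely to identify $\E[p_t\cdot\iid_t]$
with $\E[p_t\cdot\mu]$.} An adversary who sees $\iid_t$ and the past replaces it
by $\ell_t$. The corruption level is
\[
 C=\E\sum_{t=1}^T\|\ell_t-\iid_t\|_\infty ,
\]
and the learner does not know it. Stochastic losses have $C=0$, and arbitrary
losses have $C\le T$. The arm $i^\star=\argmin_i\mu_i$ is assumed unique, and
$k^\star$ is the index of its clique. We set
$\Delta_k=\min_{i\in V_k\setminus\{i^\star\}}(\mu_i-\mu_{i^\star})$, with
$\Delta_k=0$ if $V_k=\{i^\star\}$, and $Z=\sum_{k:\Delta_k>0}1/\Delta_k$.

\paragraph{Regret:}
Performance is measured on the corrupted losses, by the pseudo-regret
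\[
 \regret=\max_{j\in[N]}\;\E\sum_{t=1}^T\big(p_t\cdot\ell_t-\ell_{t,j}\big).
\]

\paragraph{Additional notation:}
Logarithms are natural, and square roots of vectors are taken coordinatewise. For
probability vectors $y,y'$ let $H(y)=\sum_iy_i\log(1/y_i)$ and
$\KL(y'\|y)=\sum_iy'_i\log(y'_i/y_i)$. Let $p(A)=\sum_{i\in A}p_i$. When the
distribution $p$ is clear from context, we write
\[
 q_k=p(V_k),\qquad y^k=(p_i/q_k)_{i\in V_k},\qquad
 m_k=p(V_k\setminus\{i^\star\}).
\]
Thus $m_k\le q_k$, with equality for $k\ne k^\star$.

\section{The Tsallis-Shannon Entropy}

Following \citet{EK21}, we fix
\[
 \gamma=\frac1{NT},\qquad \Lambda=\log(NT),\qquad \alpha=2(\Lambda^2+1),
\]
and let $\dom$ be the set of distributions on $[N]$ whose coordinates are all at
least $\gamma$. Their Tsallis-Shannon entropy can be written as
\begin{equation}\label{eq:psi}
 \Psi(p)=-\sum_{k=1}^K\sqrt{q_k}\,\big(\alpha+H(y^k)\big).
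\end{equation}
Let $D(p',p)=\Psi(p')-\Psi(p)-\nabla\Psi(p)\cdot(p'-p)$ be its Bregman divergence.
The next lemma shows in particular that $\Psi$ is strictly convex on $\dom$.

\begin{lemma}\label{lem:key}
For all $p,p'\in\dom$,
\[
 D(p',p)\ge\frac13\sum_{i=1}^N
 \frac{\big(\sqrt{p'_i}-\sqrt{p_i}\big)^2}{\sqrt{p(V(i))}} .
\]
\end{lemma}

\begin{proof}
Both sides are sums over cliques, so we fix one clique. Write the restrictions of
$p$ and $p'$ to it as $qy$ and $r^2qy'$, where $q,r>0$ and $y,y'$ are probability
vectors. Their coordinates are at least $\gamma$. Abbreviate $H=H(y)$, $H'=H(y')$
and $\KL=\KL(y'\|y)$. For $i$ in the clique,
\[
 \partial_i\Psi(p)=\frac1{\sqrt q}\Big(\log y_i+\frac{H-\alpha}2\Big).
\]
Since $\sum_iy'_i\log y_i=-H'-\KL$, the clique contributes $\sqrt q\,Q$ to
$D(p',p)$, where
\begin{align}
 Q&=-r(\alpha+H')+(\alpha+H)+r^2(H'+\KL)-H-(r^2-1)\frac{H-\alpha}2\nonumber\\
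  &=\frac{\alpha+H}2\,(r-1)^2+r(r-1)(H'-H)+r^2\,\KL .\label{eq:identity}
\end{align}

We compare the last two terms with the Hellinger distance
$h=\|\sqrt{y'}-\sqrt y\|_2$. From $\log s\le2(\sqrt s-1)$ we get the classical
bound $\KL\ge2-2\sum_i\sqrt{y_iy'_i}=h^2$. Next, on the segment from $y$ to $y'$
the partial derivatives of the entropy lie in $[-1,\Lambda-1]$. The coordinates
of $y'-y$ sum to zero, so in the mean value theorem we may subtract the midpoint
of this interval from each partial derivative. Together with Cauchy--Schwarz,
this gives
\begin{equation}\label{eq:lip}
 |H'-H|\le\frac\Lambda2\|y'-y\|_1
 \le\frac\Lambda2\,h\,\big\|\sqrt{y'}+\sqrt y\big\|_2\le\Lambda h .
\end{equation}
Put $a=|r-1|$ and $b=rh$. As $H\ge0$ and $\Lambda ab\le\Lambda^2a^2+b^2/4$,
identity \eqref{eq:identity} yields
\[
 Q\ge(\Lambda^2+1)a^2-\Lambda ab+b^2\ge\tfrac34(a^2+b^2)\ge\tfrac13(a+b)^2 .
\]
By the triangle inequality, $a+b\ge\|r\sqrt{y'}-\sqrt y\|_2$. The square of this
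norm is $q^{-1}\sum_i(\sqrt{p'_i}-\sqrt{p_i})^2$, with the sum taken over the
clique, and the claim follows.
\end{proof}

\section{Algorithm and Main Result}

Algorithm~\ref{alg} is the algorithm of \citet{EK21}. Besides $\Psi$, it uses the
log-barrier $\Phi(p)=-9\sum_k\log p(V_k)$. All we need to know about $\Phi$ is that
it is convex and differentiable, and that $0\le\Phi\le9K\Lambda$ on $\dom$.

\begin{algorithm}[ht]
\caption{FTRL with the Tsallis-Shannon entropy \citep{EK21}}\label{alg}
\textbf{Input:} cliques $V_1,\dots,V_K$ and horizon $T$\;
set $\widehat L_0=0$\;
\For{$t=1,\dots,T$}{
 compute $p_t=\argmin_{p\in\dom}
 \big\{\widehat L_{t-1}\cdot p+\sqrt t\,\Psi(p)+\Phi(p)\big\}$
 and play $I_t\sim p_t$\;
 set $\est_{t,i}=\ell_{t,i}\,\mathbb I\{i\in V(I_t)\}/p_t(V(i))$ for all $i\in[N]$\;
 set $\widehat L_t=\widehat L_{t-1}+\est_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
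Let $NT\ge3^{11}$. In the stochastic setting with corruption level $C$,
Algorithm~\ref{alg} satisfies
\[
 \regret\le27\log^2(NT)\cdot\min\Big\{\sqrt{KT},\;
 \log^2(NT)\,Z\log T+\sqrt{CZ\log T}\Big\}.
\]
\end{theorem}

The condition $NT\ge3^{11}$ is the one in the explicit statement of
\citet[Appendix~B.5]{EK21}. It gives $\Lambda\ge12$, which serves only to simplify
constants. When it fails, $\regret\le T$ is bounded by an absolute constant, so
the $\Otilde$ form of the theorem holds for all $N$ and $T$.

\section{Proof of Theorem~\ref{thm:main}}

We bound the regret in terms of a single function of the played distributions,
\[
 W(p)=\sum_{k=1}^K\sqrt{m_k}=\sum_{k=1}^K\sqrt{p(V_k\setminus\{i^\star\})} .
\]

\begin{theorem}\label{thm:general}
Let $NT\ge3^{11}$. For arbitrary losses, and with any fixed arm in the role of
$i^\star$,
\[
 \regret\le K\Lambda^2+3\Lambda^2\,\E\sum_{t=1}^T\frac{W(p_t)}{\sqrt t}.
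\]
\end{theorem}

We first deduce the main theorem from this bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K>T$, then $\regret\le T\le\sqrt{KT}$. Otherwise $K\le\sqrt{KT}$, and since
$W\le\sqrt K$ and $\sum_tt^{-1/2}\le2\sqrt T$, Theorem~\ref{thm:general} gives
$\regret\le7\Lambda^2\sqrt{KT}$.

For the second bound we may assume $\regret\ge0$. Let
$m_{t,k}=p_t(V_k\setminus\{i^\star\})$, which is zero if $\Delta_k=0$. Because
$\iid_t$ is independent of $p_t$,
\[
 \E\sum_{t,k}\Delta_km_{t,k}
 \le\E\sum_t\big(p_t\cdot\mu-\mu_{i^\star}\big)
 =\E\sum_t\big(p_t\cdot\iid_t-\iid_{t,i^\star}\big)\le\regret+2C .
\]
By Cauchy--Schwarz and $\sum_t1/t\le\frac52\log T$,
\[
 \E\sum_t\frac{W(p_t)}{\sqrt t}
 \le\Big(\sum_t\frac Zt\Big)^{1/2}\Big(\E\sum_{t,k}\Delta_km_{t,k}\Big)^{1/2}
 \le\sqrt{\tfrac52\,Z\log T\,(\regret+2C)} .
\]
Let $U=\Lambda^4Z\log T$. All gaps are at most $1$, so $K\le Z+1\le2Z$ and
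$K\Lambda^2\le U$. Theorem~\ref{thm:general} now gives
\[
 \regret\le U+5\sqrt{U(\regret+2C)}
 \le U+\tfrac12\regret+\tfrac{25}2U+5\sqrt{2UC}.
\]
Hence $\regret\le27(U+\sqrt{UC})$, as claimed.
\end{proof}

It remains to prove Theorem~\ref{thm:general}. Define the \emph{penalty} and
\emph{stability} terms by
\[
 P(p)=-\Psi(p)-\alpha,\qquad
 S_t=\max_{p\in\dom}\big\{\est_t\cdot(p_t-p)-\sqrt t\,D(p,p_t)\big\}.
\]
Note that $P\ge0$, since $\sum_k\sqrt{q_k}\ge1$. The standard FTRL bound reads as
follows.

\begin{lemma}\label{lem:ftrl}
For every $u\in\dom$,
\[
 \sum_{t=1}^T\est_t\cdot(p_t-u)\le
 \Phi(u)+\sum_{t=1}^T\Big(\frac{P(p_t)}{\sqrt t}+S_t\Big).
\]
\end{lemma}

\begin{proof}
For $t\ge0$ let
$M_t=\min_{p\in\dom}\{\widehat L_t\cdot p-\sqrt t\,P(p)+\Phi(p)\}$. For $t\ge1$ the
point $p_t$ minimizes $F_t(p)=\widehat L_{t-1}\cdot p-\sqrt t\,P(p)+\Phi(p)$ over
$\dom$. First-order optimality and the convexity of $\Phi$ give
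$F_t(p)\ge F_t(p_t)+\sqrt t\,D(p,p_t)$ for all $p\in\dom$. Adding $\est_t\cdot p$
and minimizing over $p$, we obtain
\[
 M_t\ge F_t(p_t)+\est_t\cdot p_t-S_t
 \ge M_{t-1}-\big(\sqrt t-\sqrt{t-1}\big)P(p_t)+\est_t\cdot p_t-S_t .
\]
Now sum over $t$, and use $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, $M_0\ge0$ and
$M_T\le\widehat L_T\cdot u+\Phi(u)$.
\end{proof}

\paragraph{Bounding the penalty term:}
This step is essentially Lemma~4 of \citet{EK21}.

\begin{lemma}\label{lem:penalty}
For all $p\in\dom$ we have $P(p)\le(\alpha+2\Lambda)W(p)$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi},
$P(p)=\alpha\big(\sum_k\sqrt{q_k}-1\big)+\sum_k\sqrt{q_k}\,H(y^k)$. The first term
is at most $\alpha W(p)$ because $q_{k^\star}\le1$. For the second, consider
$q_kH(y^k)=\sum_{i\in V_k}p_i\log(q_k/p_i)$. Each arm $i\ne i^\star$ contributes at
most $\Lambda p_i$. The arm $i^\star$, if present, contributes at most
$q_k-p_{i^\star}=m_k$, since $\log s\le s-1$. Therefore
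\begin{equation}\label{eq:entropy}
 \sqrt{q_k}\,H(y^k)\le(\Lambda+1)\frac{m_k}{\sqrt{q_k}}\le2\Lambda\sqrt{m_k},
\end{equation}
and summing over $k$ finishes the proof.
\end{proof}

\paragraph{Bounding the stability term:}
Here Lemma~\ref{lem:key} lets us treat each arm separately.

\begin{lemma}\label{lem:stability}
We have $S_t\le1$ for all $t$, and $\E_t[S_t]\le12\,W(p_t)/\sqrt t$ for $t\ge36$.
\end{lemma}

\begin{proof}
Since $D$ and $\est_t$ are nonnegative, $S_t\le\est_t\cdot p_t\le1$. Now let
$t\ge36$ and $p\in\dom$, and set
\[
 x_i=\est_{t,i}-\ell_{t,i^\star},\qquad
 d_i=\sqrt{p_{t,i}}-\sqrt{p_i},\qquad
 w_i=\frac16\sqrt{\frac t{p_t(V(i))}} .
\]
Then $-x_i\le1\le w_i$ and $p_{t,i}-p_i=2\sqrt{p_{t,i}}\,d_i-d_i^2$. Also
$\est_t\cdot(p_t-p)=x\cdot(p_t-p)$, as $p_t$ and $p$ both sum to one. By
Lemma~\ref{lem:key} and completing the square,
\begin{align*}
 \est_t\cdot(p_t-p)-\sqrt t\,D(p,p_t)
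 &\le\sum_i\big(2x_i\sqrt{p_{t,i}}\,d_i-x_id_i^2-2w_id_i^2\big)\\
 &\le\sum_i\big(2x_i\sqrt{p_{t,i}}\,d_i-w_id_i^2\big)
 \;\le\;\sum_i\frac{p_{t,i}\,x_i^2}{w_i}.
\end{align*}
The right-hand side does not depend on $p$, so it bounds $S_t$.

Let $q_k$ and $m_k$ refer to $p_t$. For $i\in V_k$, adding the variance of $x_i$
to its squared mean gives
\[
 \E_t[x_i^2]=\ell_{t,i}^2\,\frac{1-q_k}{q_k}+(\ell_{t,i}-\ell_{t,i^\star})^2 .
\]
This is at most $1/q_k$ for every $i\in V_k$, and at most
$(1-q_{k^\star})/q_{k^\star}$ for $i=i^\star$. Hence
\[
 \E_t[S_t]\le\frac6{\sqrt t}\bigg(\sum_k\frac{m_k}{\sqrt{q_k}}
 +\frac{p_{t,i^\star}}{\sqrt{q_{k^\star}}}\,(1-q_{k^\star})\bigg)
 \le\frac{12\,W(p_t)}{\sqrt t},
\]
where we used $m_k\le q_k$, $p_{t,i^\star}\le\sqrt{q_{k^\star}}$ and
$1-q_{k^\star}\le\sum_km_k\le W(p_t)$.
\end{proof}

\paragraph{Concluding the proof:}
We only have to add up the two bounds.

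\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $j$ attain the maximum in the definition of $\regret$; it need not equal
$i^\star$. The point $u=(1-N\gamma)\mathbf e_j+\gamma\mathbf 1$ lies in $\dom$ and
satisfies $\ell_t\cdot u\le\ell_{t,j}+1/T$. Since $\E_t[\est_t]=\ell_t$,
Lemmas~\ref{lem:ftrl}, \ref{lem:penalty} and~\ref{lem:stability} give
\begin{equation}\label{eq:final}
 \regret\le1+\E\sum_{t=1}^T\est_t\cdot(p_t-u)
 \le36+\Phi(u)+(\alpha+2\Lambda+12)\,\E\sum_{t=1}^T\frac{W(p_t)}{\sqrt t}.
\end{equation}
As $\Lambda\ge12$, we have $36+\Phi(u)\le36+9K\Lambda\le K\Lambda^2$ and
$\alpha+2\Lambda+12=2\Lambda^2+2\Lambda+14\le3\Lambda^2$.
\end{proof}

\appendix

\section{Removing the Log-Barrier and the Truncation}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. \citet{EK21} asked whether
the dependence on the horizon can be reduced to $\sqrt T$ and $\log T$. For bounds
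in terms of the smallest gap, \citet{DWZ23a} and \citet{ITH24} achieved this with
other algorithms. The proof above achieves it with the per-clique gaps, for a
simpler version of Algorithm~\ref{alg} that does not need to know $T$.

\begin{theorem}
Run Algorithm~\ref{alg} with $\Phi=0$, with $\dom$ the whole simplex, and with
$\alpha=2(\Lambda^2+1)$ for $\Lambda=2\log(eN)$. Then for all $T\ge2$,
\[
 \regret=\mathcal O\Big(\log^2N\cdot\min\Big\{\sqrt{KT},\;
 \log^2N\cdot Z\log T+\sqrt{CZ\log T}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Extend $\Psi$ to the simplex by continuity. The truncation was used for three
things: the positivity of $p_t$, the bound $|H'-H|\le\Lambda h$ in \eqref{eq:lip},
and the bound $\sqrt{q_k}\,H(y^k)\le2\Lambda\sqrt{m_k}$ in \eqref{eq:entropy}. We
check each of them without it.

Suppose $p$ has a zero coordinate, and move it an $\varepsilon$ fraction of the way
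to the uniform distribution. In \eqref{eq:psi}, the term of a clique of mass zero
decreases by order $\sqrt\varepsilon$. The term of a clique with positive mass and
a zero coordinate decreases by order $\varepsilon\log(1/\varepsilon)$. The rest of
the objective changes by $\mathcal O(\varepsilon)$. So $p$ is not a minimizer, and
$p_t$ is positive.

Next, $g(s)=s\log(e/s)$ is increasing on $[0,1]$, and $H(y)+1=\sum_ig(y_i)$. For
$s>s'$,
\[
 g(s)-g(s')\le(s-s')\log(e/s)\le2\sqrt s\,\log(e/s)\,\big|\sqrt s-\sqrt{s'}\big|,
\]
and for $s\le s'$ the left-hand side is nonpositive. By Cauchy--Schwarz and the
concavity of $s\log^2(e/s)$ on $[0,1]$,
\[
 H(y)-H(y')\le2h\Big(\sum_iy_i\log^2(e/y_i)\Big)^{1/2}\le2h\log(eN)=\Lambda h .
\]
By symmetry, $|H(y')-H(y)|\le\Lambda h$ for all distributions $y,y'$ on a clique.
Thus Lemma~\ref{lem:key} holds for positive $p$ and $p'$, and by continuity for
positive $p$ and arbitrary $p'$.

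Finally, for $k\ne k^\star$ the bound $\sqrt{q_k}\,H(y^k)\le2\Lambda\sqrt{m_k}$
follows from $H(y^k)\le\log N$. For $k=k^\star$, apply the last display with
$y=y^k$ and $y'=\mathbf e_{i^\star}$, for which
$h^2=2-2\sqrt{y_{i^\star}}\le2m_k/q_k$.

Lemmas~\ref{lem:ftrl}--\ref{lem:stability} therefore apply to the new iterates, and
\eqref{eq:final} holds with $u=\mathbf e_j$ and $\Phi=0$. This gives
$\regret\le36+\mathcal O(\log^2N)\,\E\sum_tW(p_t)/\sqrt t$. The two estimates of
this sum in the proof of Theorem~\ref{thm:main} now yield the claim in the same way.
\end{proof}

\end{document}
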